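\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\s}{\bm{s}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Minimum Phase Retrieval from Noisy Fourier Measurements: Instability, Stabilization, and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum phase signal is determined by its Fourier intensity, and any signal becomes minimum phase when a large impulse is placed in front of it. We determine how much of this uniqueness survives noise. For minimum phase signals of length $n+1\ge3$ and norm at most one, the best possible worst-case error at noise level $\eps<1$ is, up to absolute constants,
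\[
\min\Big\{1,\ \eps^{1/(2n)}\sqrt{n+n^3/\log(1/\eps)}\Big\}.
\]
This holds for bounded noise and for Gaussian noise, where least squares attains it. Thus about $2n\log_2n$ correct bits per measurement are needed in the worst case. If instead a known impulse is at least as large as the peak of the Fourier transform of the signal, the dependence on the length disappears. Recovery from the intensity is then H\"older stable in $L^2$ with the sharp exponent $2/5$ and an absolute constant, in every dimension. Finally, for complex signals with a given peak bound, we find the minimax error under Gaussian noise and under ideal photon counting for every impulse size and noise level, up to factors that depend only on the dimension.
\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, minimum phase, spectral factorization, H\"older stability, minimax estimation, Kramers--Kronig detection, holography.

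\section{Introduction}

The Fourier intensity of a finite 1D signal does not determine the signal, because each zero of its $z$-transform can be reflected in the unit circle; see the surveys \cite{BBE,GKR}. Requiring the signal to be minimum phase removes this freedom. Huang, Eldar and Sidiropoulos \cite{HES} built a complete method on this fact. They showed that the least-squares fit to noisy intensities is a convex problem in the auto-correlation, from which spectral factorization extracts a minimum phase minimizer. They also showed that an arbitrary signal $\s$ becomes minimum phase when an impulse $\delta\ge\|\s\|_1$ is placed in front of it. The Kramers--Kronig receiver of optical communications rests on the same principle \cite{MAS,Mec}.

These results concern uniqueness and the fitting error. They leave open how far the estimate is from the signal, a question examined in \cite{HES} by simulation with a very large impulse. Is the minimum phase property itself enough for accurate recovery? If not, what does the impulse add, and how large must it be?

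Existing perturbation results for spectral factorization take control of the logarithm of the intensity as a hypothesis. Barclay \cite{Bar} characterized convergence of the factors through $L^1$ convergence of the spectra and of their logarithms. Ephremidze, Shargorodsky and Spitkovsky \cite{ESS} gave quantitative estimates in these terms. The uniform-norm bounds of Boche and Pohl \cite{BP} and the discretization bounds for the factor in \cite{BS} concern spectra bounded away from zero. Stability with a strictly dominant reference is also classical \cite[Section~4]{GKR}, but the direct argument divides by the smallest Fourier magnitude. Additive noise gives no control of the logarithm near a spectral null, and nulls can occur even when $\delta=\|\s\|_1$.

In this paper we answer the questions above with matching upper and lower bounds. We first find the modulus of continuity of minimum phase (Fej\'er--Riesz) factorization, up to absolute constants, jointly in the degree $n$ and the perturbation $\eps$. For fixed $n$, the exponent $1/(2n)$ is what perturbation of a multiple root suggests. The content of the result is the dependence on $n$. It shows that even exponentially small noise is too large, and that the least-squares estimator of \cite{HES} is nevertheless minimax optimal up to a constant.

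We then show that the impulse gives much more than the minimum phase property. Once it is at least the peak of the Fourier transform of $\s$, which is at most $\|\s\|_1$, recovery is H\"older stable with constants independent of the length and of the number of dimensions. No lower bound on the spectrum is needed, and the exponents are sharp. For comparison, phase retrieval from frames is never uniformly stable on a whole infinite-dimensional Hilbert space \cite{CCD}, although H\"older stability is known on special subspaces of $L^2$ \cite{CPT}. Lastly, we determine the minimax error above, at, and below the critical impulse size. Under Gaussian noise it is attained by an explicit formula that requires no optimization and applies equally to images. To our knowledge these rates are new.

The rest of the paper proceeds as follows. Section~\ref{sec:problem} sets up the model. Section~\ref{sec:all} treats arbitrary minimum phase signals. Stability with an impulse is proved in Section~\ref{sec:impulse}, and the corresponding minimax rates in Section~\ref{sec:minimax}. Section~\ref{sec:concl} concludes, and two longer arguments are given in the appendices.

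Throughout, $j=\sqrt{-1}$, $\T$ is the unit circle, and $v_+=\max\{v,0\}$. Integrals and norms $\|\cdot\|_p$ of functions on $\T^d$ refer to the uniform probability measure $\mu$. Bold letters denote coefficient vectors, with their $\ell_p$ norms. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_d$ may depend on $d$.

\section{The Estimation Problem}\label{sec:problem}

We identify a complex array $\x$ indexed by $\{0,\dots,n\}^d$ with the polynomial $X(z)=\sum_kx_kz^k$, and we always assume $n\ge2$. The restriction of $X$ to $\T^d$ is the Fourier transform of $\x$, and $\|X\|_2=\|\x\|_2$. We use powers of $z$ rather than $z^{-1}$, so for $d=1$ a signal is \emph{minimum phase} if $X$ has no zero in $|z|<1$. Write $R=|X|^2$. As in \cite{HES}, the measurements are
\begin{equation}\label{eq:model}
b_l=R(z_l)+w_l ,
\end{equation}
where $z_l$ runs over the uniform grid with $M\ge2n+1$ points per axis and the $w_l$ are independent $\mathcal N(0,\sigma^2)$, $\sigma>0$.

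On trigonometric polynomials of degree at most $n$ in each variable, the mean square over the grid equals $\|\cdot\|_2^2$. Let $B$ be the unconstrained least-squares fit to the data from this space. Then
\begin{equation}\label{eq:eps}
B=R+W,\qquad W(z)\sim\mathcal N(0,\eps^2)\ \text{ for each }z\in\T^d,\qquad \eps=\sigma\Big(\frac{2n+1}{M}\Big)^{d/2}.
\end{equation}

Let $\cP$ be the orthogonal projection of $L^2(\T^d)$ onto the lexicographically positive frequencies. For a positive continuous function $Q$, put
\begin{equation}\label{eq:plus}
Q^+=\exp\Big(\frac12\int\log Q\,d\mu+\cP\log Q\Big)=\sqrt Q\,\exp\big(j\,\Im\,\cP\log Q\big).
\end{equation}
This is Kolmogorov's formula, in the half-space form of \cite{HL}. For $d=1$ it extends to the disk as
\begin{equation}\label{eq:herglotz}
Q^+(z)=\exp\Big(\frac12\int\frac{\zeta+z}{\zeta-z}\log Q(\zeta)\,d\mu(\zeta)\Big).
\end{equation}
If $Q\not\equiv0$ is a nonnegative trigonometric polynomial of degree at most $n$, then by the Fej\'er--Riesz theorem \eqref{eq:herglotz} is a polynomial of degree at most $n$. It is the unique minimum phase polynomial with intensity $Q$ and positive constant term. We set $0^+=0$.

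\section{Arbitrary minimum phase signals}\label{sec:all}

In this section $d=1$. Let $\cM_n$ consist of the zero signal and all minimum phase $\x\in\mathbb C^{n+1}$ with $x_0>0$ and $\|\x\|_2\le1$. Upper bounds are proved for $\|\x-\y\|_2$, and lower bounds for the smaller quantity $\dist(\x,\y)=\min_{|\alpha|=1}\|\alpha\x-\y\|_2$. Define
\[
\Omega_n(\eps)=\min\bigg\{1,\ \eps^{1/(2n)}\sqrt{n+\frac{n^3}{\log(1/\eps)}}\bigg\}\quad(0<\eps<1),\qquad \Omega_n(\eps)=1\quad(\eps\ge1).
\]

\begin{theorem}\label{thm:modulus}
Let $n\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $\x,\y\in\cM_n$ and $\big\||X|-|Y|\big\|_\infty\le\sqrt\eps$, then $\|\x-\y\|_2\le C\,\Omega_n(\eps)$. In particular, this holds if $\big\||X|^2-|Y|^2\big\|_\infty\le\eps$.
\item[(b)] There are real $\x,\y\in\cM_n$ with $\big\||X|^2-|Y|^2\big\|_\infty\le\eps$ and $\dist(\x,\y)\ge c\,\Omega_n(\eps)$.
\end{enumerate}
\end{theorem}

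Both parts use the change of variable
\begin{equation}\label{eq:u}
z=e^{j\theta},\qquad u=\cot\frac\theta2,\qquad \frac{1+z}{1-z}=ju,\qquad d\mu=\frac{du}{\pi(1+u^2)} .
\end{equation}

\subsection{A hard pair of signals}

We open a $k$-fold zero into the Butterworth pattern \cite{But}. This barely changes the intensity but shifts the signal in time. The other $m=n-k$ zeros widen the spectrum, which makes the shift more visible. Balancing $k$ against $m$ produces the logarithm in $\Omega_n$.

\begin{proof}[Proof of Theorem~\ref{thm:modulus}(b)]
Fix an integer $0\le m\le n/2$, and put $k=n-m$ and
\[
a=\sqrt{\frac{m+1}n},\qquad \eta=\min\Big\{\frac14\eps^{1/(2k)},\frac1{20ka}\Big\},\qquad \alpha_l=e^{j\pi(2l-k-1)/(2k)}\quad(1\le l\le k).
\]
Let
\[
X=\kappa(1+z)^m(1-z)^k,\qquad Y=\kappa(1+z)^m\prod_{l=1}^k\big(1-z+\eta\alpha_l(1+z)\big),
\]
where $0<\kappa\le1/2$ is chosen so that $\|X\|_2=1/2$. The $\alpha_l$ have positive real parts and are closed under conjugation. Since $\Re\frac{1-z}{1+z}>0$ in the disk, $Y$ is real and minimum phase, with $Y(0)>0$.

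On the circle, $Y/X=G(u):=\prod_l(1+j\eta\alpha_lu)$. The numbers $-\alpha_l^2$ are the $k$th roots of $-1$, so
\[
|G(u)|^2=\prod_l(1+\alpha_l^2\eta^2u^2)=1+(\eta u)^{2k}.
\]
Hence $0\le|Y|^2-|X|^2=\kappa^2\eta^{2k}|1+z|^{2n}\le\eps/4$, and both signals lie in $\cM_n$.

Under the probability measure $4|X|^2d\mu$, the variable $u$ is symmetric and $T=u^2/(1+u^2)$ has the Beta$(m+\frac12,k+\frac12)$ law. Therefore
\[
\E T=\frac{m+1/2}{n+1}\ge\frac{a^2}3,\qquad \E T^2\le3(\E T)^2,\qquad \E u^2=\frac{m+1/2}{k-1/2}\le4a^2 .
\]
By the Paley--Zygmund and Markov inequalities, $a/3\le|u|\le10a$ with probability at least $\frac1{12}-\frac1{25}$.

For $0<u\le10a$ we have $\eta u\le1/(2k)$, so $\arg(1+j\eta\alpha_lu)$ lies between $\frac12\eta u\Re\alpha_l$ and $2\eta u\Re\alpha_l$. Also $\sum_l\Re\alpha_l=1/\sin(\pi/2k)\in[2k/\pi,k]$. Thus $k\eta u/\pi\le\arg G(u)\le1$. Since $G(-u)=\overline{G(u)}$ and $|G|\ge1$, every unimodular $\alpha$ satisfies
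\[
|G(u)-\alpha|^2+|G(-u)-\alpha|^2\ge2(\Im G(u))^2\ge c(k\eta u)^2 .
\]
Integrating against $|X|^2d\mu$ gives
\[
\dist(\x,\y)\ge c\,k\eta a\ge c\min\big\{1,\sqrt{n(m+1)}\,\eps^{1/(2k)}\big\}.
\]

Now let $L=\log(1/\eps)$ and $m=\lfloor\min\{n/2,n^2/L\}\rfloor$. Then $\eps^{1/(2k)}=\eps^{1/(2n)}e^{-Lm/(2nk)}\ge\eps^{1/(2n)}/e$. If $L\ge2n$, then $m+1\ge\max\{1,n^2/L\}$. If $L<2n$, then $\eps^{1/(2n)}\ge1/e$. In both cases the claim follows.
\end{proof}

\subsection{The matching upper bound}

For a polynomial $X$ and $\zeta\in\T$, let $K_\zeta X$ be the Taylor polynomial of degree $n$, at the origin, of $X(z)(\zeta+z)/(\zeta-z)$. Suppose that $Q$ moves smoothly through strictly positive trigonometric polynomials of degree at most $n$, with velocity $\dot Q$. The velocity of $Q^+$ is a polynomial of degree at most $n$. We may therefore differentiate \eqref{eq:herglotz} and truncate the Taylor series under the integral, obtaining
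\begin{equation}\label{eq:speed}
\|(Q^+)^{\displaystyle\cdot}\|_2\le\frac12\int\|K_\zeta Q^+\|_2\,\frac{|\dot Q(\zeta)|}{Q(\zeta)}\,d\mu(\zeta).
\end{equation}
The two factors in this integral work against each other. A wide spectral null requires a cluster of zeros, and a cluster at $\zeta$ pushes the energy of the signal toward $-\zeta$, where the kernel vanishes. The next lemma makes this precise. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $0<h\le(4n)^{-3/4}$. Let $X$ be minimum phase of degree at most $n$, with $\|X\|_2\le2$ and $|X|\ge h^n$ on $\T$. Then
\[
\int\|K_\zeta X\|_2\,\frac{h^n}{|X(\zeta)|}\,d\mu(\zeta)\le Ch\,\Phi(h),\qquad \Phi(h)=\Big(\frac1n+\frac1{\log(1/h)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}(a)]
Put $h=\eps^{1/(2n)}$. Since $\|\x-\y\|_2\le2$, it suffices to prove the bound $Cnh\Phi(h)$. The function $\Phi$ is increasing. If $h>(4n)^{-3/4}$, then $nh\Phi(h)\ge n(4n)^{-3/4}(\log4n)^{-1/2}\ge c$, and we are done. Assume therefore that $h\le(4n)^{-3/4}$. Let $Q_1=|X|^2+\eps$ and $Q_2=|Y|^2+\eps$.

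First consider the path $Q=|X|^2+g^{2n}$, $0<g\le h$. Along it $\|Q^+\|_2\le2$, $|Q^+|\ge g^n$, and
\[
\frac{\dot Q}Q=\frac{2n}g\cdot\frac{g^{2n}}{|Q^+|^2}\le\frac{2n}g\cdot\frac{g^n}{|Q^+|}.
\]
By \eqref{eq:speed} and Lemma~\ref{lem:key}, the speed of $Q^+$ is at most $Cn\Phi(g)$. Moreover $Q^+\to X$ as $g\to0$, by dominated convergence in \eqref{eq:herglotz}, or trivially if $X=0$. Hence $\|Q_1^+-X\|_2\le Cnh\Phi(h)$. The same bound holds for $\|Q_2^+-Y\|_2$.

Next, $|\sqrt{Q_1}-\sqrt{Q_2}|\le h^n\le\min_i\sqrt{Q_i}$, so $|Q_1-Q_2|\le3h^n\min_i\sqrt{Q_i}$. On the segment from $Q_1$ to $Q_2$ we thus have $|\dot Q|/Q\le3h^n/|Q^+|$ and $|Q^+|\ge h^n$. The lemma gives $\|Q_1^+-Q_2^+\|_2\le Ch\Phi(h)$. Adding the three bounds completes the proof.
\end{proof}

\subsection{Optimality of least squares}

The exact convex program of \cite{HES} computes the $L^2$ projection $\hat R$ of $B$ onto the cone of nonnegative trigonometric polynomials of degree at most $n$, and returns $\hat R^+$. Let $\hat\x_{\rm LS}$ be this estimate divided by $\kappa=\max\{1,\|\hat R^+\|_2\}$, so that it lies in $\cM_n$.

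\begin{theorem}\label{thm:LS}
In the model \eqref{eq:model} with $d=1$, and with $\eps$ as in \eqref{eq:eps},
\[
c\,\Omega_n(\eps)^2\le\inf_{\hat\x}\sup_{\x\in\cM_n}\E\dist(\hat\x,\x)^2\le\sup_{\x\in\cM_n}\E\|\hat\x_{\rm LS}-\x\|_2^2\le C\,\Omega_n(\eps)^2 .
\]
As $n\to\infty$, these quantities tend to zero if and only if
\begin{equation}\label{eq:threshold}
\frac1n\log\frac1\eps-2\log n+\log\log n\longrightarrow\infty .
\end{equation}
\end{theorem}

\begin{proof}
For $v\ge1$ we have
\begin{equation}\label{eq:scale}
\Omega_n(v\eps)\le\sqrt2\,v^{1/n}\,\Omega_n(\eps).
\end{equation}
This is trivial for $\eps\ge1$. For $\eps<1$ it follows from the definition if $v\le\eps^{-1/2}$. Otherwise the right side is at least one, because $\Omega_n(\eps)\ge\eps^{1/(2n)}$.

Projection onto a convex set is nonexpansive, so $\Delta=\|\hat R-R\|_\infty\le\sqrt{2n+1}\,\|W\|_2$. Theorem~\ref{thm:modulus}(a) gives $\|\hat\x_{\rm LS}-\x/\kappa\|_2\le C\Omega_n(\Delta)$, where $\Omega_n(0)=0$. Since $\kappa^2\le1+\Delta$, also $\|\x-\x/\kappa\|_2\le\min\{1,\Delta\}\le\Omega_n(\Delta)$. By monotonicity, \eqref{eq:scale} and Jensen's inequality,
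\[
\E\,\Omega_n(\Delta)^2\le2\big(1+\E\Delta^2/\eps^2\big)^{1/n}\Omega_n(\eps)^2\le2(2n+2)^{1/n}\Omega_n(\eps)^2 .
\]

For the lower bound, take the pair of Theorem~\ref{thm:modulus}(b) at level $\min\{\eps,1\}/\sqrt{2n+1}\le\sigma/\sqrt M$. The two laws of the data have Kullback--Leibler divergence at most $1/2$. By \eqref{eq:scale}, the signals are $c\,\Omega_n(\eps)$ apart. Le Cam's two-point bound \cite[Chapter~2]{Tsy} gives the claim.

Finally, write $h=\eps^{1/(2n)}=v\sqrt{\log n}/n$. For fixed $v>0$ we have $nh\Phi(h)\to v$. By monotonicity, $\Omega_n(\eps)\to0$ exactly when $v\to0$, which is \eqref{eq:threshold}.
\end{proof}

\section{Stability with an impulse}\label{sec:impulse}

Now let $d\ge1$ be arbitrary. A known impulse occupies the index $0$, and the unknown $\s$ occupies the other indices. We normalize the impulse to one; for an impulse $\delta>0$, replace $\s$ by $\s/\delta$ and $\sigma$ by $\sigma/\delta^2$. Thus $X=1+S$, with $\s$ in the class
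\[
\cS_\rho=\{\s:\ S(0)=0,\ \|S\|_\infty\le\rho\}.
\]
The condition $\|\s\|_1\le1$ of \cite{HES} implies $\s\in\cS_1$. For $d=1$, the class $\cS_1$ is exactly the set of signals that the impulse makes minimum phase whatever their global phase. Indeed, $|S|$ takes the value one in the open disk if and only if $\|S\|_\infty>1$.

\begin{theorem}\label{thm:holder}
For all $n$ and $d$, all $\s_1,\s_2\in\cS_1$ and all $1\le p\le\infty$, the transforms $X_i=1+S_i$ satisfy
\[
\|\s_1-\s_2\|_2\le C\,\big\||X_1|^2-|X_2|^2\big\|_p^{\,p/(2p+1)},\qquad
\|\s_1-\s_2\|_2\le C\,\big\||X_1|-|X_2|\big\|_2^{\,2/3},
\]
where the exponent is $1/2$ for $p=\infty$. None of these exponents can be increased with a constant independent of $n$, even for $d=1$ and $\|\s_i\|_1\le1$.
\end{theorem}

The case $p=2$, with exponent $2/5$, is the norm of the least-squares cost.

\subsection{A weighted estimate}

The phase in \eqref{eq:plus} is unreliable near a null, but there it is multiplied by a small amplitude. The following lemma keeps track of this. For $d=1$, its core inequality \eqref{eq:weighted} is a form of the classical boundedness of the normalized Cauchy transform \cite{Sar}.

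\begin{lemma}\label{lem:weighted}
Let $Z$ be holomorphic near the closed unit polydisk, with $\nu=\Re(1/Z)\ge1/6$ on $\T^d$. Let $Q_1,Q_2$ be positive and continuous on $\T^d$, with $\min\{Q_1,Q_2\}\le8|Z|^2$. Then
\[
\|Q_1^+-Q_2^+\|_2\le\big\|\sqrt{Q_1}-\sqrt{Q_2}\big\|_2+7\Big(\int\frac{\log^2(Q_1/Q_2)}{\nu}\,d\mu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $g=\log(Q_1/Q_2)$ and $F=\cP g$. The product $ZF$ has only positive frequencies, so it is orthogonal to $g-F$. Hence $\int Z|F|^2d\mu=\int ZFg\,d\mu$. Take real parts, use $\Re Z=\nu|Z|^2$, and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:weighted}
\int\nu|ZF|^2d\mu\le\int\frac{g^2}\nu\,d\mu .
\end{equation}
By \eqref{eq:plus}, $|Q_1^+-Q_2^+|\le|\sqrt{Q_1}-\sqrt{Q_2}|+|F|\min_i\sqrt{Q_i}$. The square of the last term is at most $48\nu|ZF|^2$.
\end{proof}

The impulse supplies a suitable $Z$. It also bounds the bias caused by adding a constant $t^2$ to the intensity.

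\begin{lemma}\label{lem:bias}
Let $\s\in\cS_\rho$, $0<t\le1$ and $t\ge\rho-1$. Put $\lambda=\max\{t,1-\rho\}$ and $Q=|X|^2+t^2$. Let $Z=X+2t$ if $\lambda=t$, and $Z=X$ otherwise, and let $\nu=\Re(1/Z)$. Then $\Re Z\ge\lambda$ on the closed polydisk, and on $\T^d$
\begin{equation}\label{eq:facts}
\nu\ge\frac16,\qquad\int\nu\,d\mu\le1,\qquad \frac{|Z|^2}5\le Q\le2|Z|^2,\qquad\frac1Q\le\frac{5\nu}\lambda .
\end{equation}
Moreover, $\|Q^+-X\|_2\le Ct^2/\lambda$.
\end{lemma}

\begin{proof}
In both cases $Z=\kappa+S$ with $1\le\kappa\le3$ and $\|S\|_\infty\le\kappa-\lambda$. By the maximum principle, $\Re Z\ge\lambda$ and $|Z|^2\le2\kappa\Re Z$ on the polydisk. So $\nu\ge1/6$ and $\int\nu\,d\mu=1/\kappa$. Also, $\log Z$ is holomorphic there and real at the origin, so $(|Z|^2)^+=Z$.

If $Z=X+2t$, then $|Z|^2-Q=4t\Re Z-5t^2$ lies in $[-t^2,4t\Re Z]$, and $|Z|^2\le(|X|+2t)^2\le5Q$. If $Z=X$, then $|Z|^2-Q=-t^2$. Since $|Z|\ge t$, the third relation in \eqref{eq:facts} follows. The fourth follows from $\nu\ge\lambda/|Z|^2$. In both cases we also have $\big||Z|^2-Q\big|\le4(t^2/\lambda)\Re Z$, and therefore
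\[
\big||Z|-\sqrt Q\big|\le\frac{4t^2}\lambda,\qquad\Big|\log\frac Q{|Z|^2}\Big|\le\frac{20t^2}\lambda\,\nu .
\]
Lemma~\ref{lem:weighted} gives $\|Q^+-Z\|_2\le144t^2/\lambda$. Finally, $|Z-X|\le2t^2/\lambda$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $\s_1,\s_2\in\cS_\rho$, let $t,\lambda$ be as in Lemma~\ref{lem:bias}, and put $Q_i=|X_i|^2+t^2$. Then
\[
\|\s_1-\s_2\|_2\le C\Big(\frac{t^2}\lambda+\frac{\|\sqrt{Q_1}-\sqrt{Q_2}\|_2}{\sqrt\lambda}\Big)\le C\Big(\frac{t^2}\lambda+\frac{\||X_1|-|X_2|\|_2}{\sqrt\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Take $Z_1,Z_2$ from Lemma~\ref{lem:bias} and define $1/Z=1/Z_1+1/Z_2$. Both terms have positive real part on the closed polydisk, so $Z$ is holomorphic near it. Since $|Z|\ge\frac12\min_i|Z_i|$, the relations \eqref{eq:facts} give
\[
\min_iQ_i\le8|Z|^2,\qquad \nu=\nu_1+\nu_2\ge\frac{\lambda}{5\min_iQ_i}.
\]
Also $|\log(Q_1/Q_2)|\le2|\sqrt{Q_1}-\sqrt{Q_2}|/\min_i\sqrt{Q_i}$. Hence $\log^2(Q_1/Q_2)/\nu\le20(\sqrt{Q_1}-\sqrt{Q_2})^2/\lambda$. Apply Lemma~\ref{lem:weighted} and add the two biases. The second inequality holds because $v\mapsto\sqrt{v^2+t^2}$ is $1$-Lipschitz.
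\end{proof}

\subsection{The sharp exponents}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
For $\rho=1$ we have $\lambda=t$. The bound of Lemma~\ref{lem:master} then holds for every $t>0$, being trivial for $t>1$. If the intensities coincide, let $t\to0$. Otherwise, the choice $t=\||X_1|-|X_2|\|_2^{2/3}$ proves the second inequality.

For the first, let $\Delta=|X_1|^2-|X_2|^2$ and define $t$ by $\|\Delta\|_p=t^{2+1/p}$. Since $(\sqrt{Q_1}-\sqrt{Q_2})^2\le\Delta^2/(Q_1+Q_2)$, it suffices to bound the integral of the latter by $5t^3$. For $p\le2$, the integrand is at most $|\Delta|^pt^{2-2p}$, whose integral is $t^3$. For $p>2$, we have $\|1/Q_1\|_\infty\le t^{-2}$, and $\|1/Q_1\|_1\le5/t$ by \eqref{eq:facts}. H\"older's inequality bounds the integral by
\[
\|\Delta\|_p^2\,(5/t)^{1-2/p}\,t^{-4/p}\le5t^3 .
\]

To prove sharpness, let $\eta>0$ be small. Define $0<r'<r<1$ by $1-r=2\eta\sqrt r$ and $1-r'=4\eta\sqrt{r'}$. Put $U_r=1+rz^2$ and $F_r=j\sqrt r\,z/U_r$. At $z=e^{j\theta}$,
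\[
|U_r|^2=4r(\eta^2+\cos^2\theta),\qquad\Re F_r=-\frac{\eta\sin\theta}{2(\eta^2+\cos^2\theta)},
\]
and the same formulas hold for $r'$ with $2\eta$ in place of $\eta$. Let $X_\pm=U_r\pm D$, where
\[
D=\frac\eta2U_r\Big(F_r-\frac12F_{r'}\Big)=\frac{j\eta z}2\Big(\sqrt r-\frac{\sqrt{r'}}2\,\frac{U_r}{U_{r'}}\Big).
\]
The Taylor coefficients of $U_r/U_{r'}$ have $\ell_1$ norm $1+(r-r')/(1-r')\le2$. Those of $D$ therefore have $\ell_1$ norm at most $\eta\sqrt r\le1-r$, and $\|\s_\pm\|_1\le1$. The coefficient of $z$ shows that $\|\s_+-\s_-\|_2\ge\eta\sqrt r/2$. On the other hand,
\[
\Delta=|X_+|^2-|X_-|^2=4|U_r|^2\,\Re\frac D{U_r}=-\frac{12r\eta^4\sin\theta}{4\eta^2+\cos^2\theta}.
\]
Thus $\|\Delta\|_\infty\le3\eta^2$ and $\|\Delta\|_1\le6\eta^3$. It follows that $\|\Delta\|_p\le6\eta^{2+1/p}$ and $\||X_+|-|X_-|\|_2^2\le6\eta^3$. Truncating the Taylor series of $D$ at a sufficiently high degree preserves the $\ell_1$ bound and changes the other bounds by at most a factor of two. Letting $\eta\to0$ completes the proof.
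\end{proof}

\section{Minimax rates for every impulse size}\label{sec:minimax}

For a given noise model, let
\[
\mathcal E(\rho)=\inf_{\hat\s}\sup_{\s\in\cS_\rho}\big(\E\|\hat\s-\s\|_2^2\big)^{1/2}.
\]
We allow $\rho>1$, in which case the augmented signal need not be minimum phase. The lower bounds of this section are proved together in Appendix~\ref{app:lower}.

\subsection{Gaussian noise}

The estimator has three steps.
\begin{enumerate}
\item Compute the linear fit $B$ of \eqref{eq:eps}.
\item Set $\hat Q=\max\{B,0\}+t^2$, where $t=\sqrt\eps+(\rho-1)_+$.
\item Return the Fourier coefficients of $\hat Q^+$ at the nonzero indices in $\{0,\dots,n\}^d$.
\end{enumerate}
For $\rho\le1$ these steps do not use the value of $\rho$.

\begin{theorem}\label{thm:gauss}
In the model \eqref{eq:model}, for all $n\ge2$, $d\ge1$, $M\ge2n+1$ and $\sigma,\rho>0$,
\[
c_d\,\Psi\le\mathcal E(\rho)\le C\,\Psi,\qquad
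\Psi=\min\Big\{\rho,\ (\rho-1)_++\frac{\eps}{(1-\rho)_++\sqrt\eps}\Big\}.
\]
The upper bound is attained by the estimator above if $\Psi<\rho/9$, and by $\hat\s=0$ otherwise.
\end{theorem}

For small noise there are thus three regimes. The error is of order $\eps/(1-\rho)$ when $1-\rho\ge\sqrt\eps$. It is of order $\sqrt\eps$ in the window $|1-\rho|\le\sqrt\eps$. Beyond that window there is an error floor of order $\rho-1$.

\begin{proof}[Proof of the upper bound]
The zero estimator has error at most $\rho$. If $t>1$, then $\rho>3/2$ or $\sqrt\eps>1/2$, and in either case $\Psi\ge\rho/9$. We may therefore assume $t\le1$ and take $Q,Z,\nu,\lambda$ from Lemma~\ref{lem:bias}.

We have $|\hat Q-Q|\le|W|$ and $\hat Q\ge\eps$, so $Q/\hat Q\le1+|W|/\eps$. Consequently
\[
\Big|\log\frac{\hat Q}Q\Big|\le\frac{|W|}{\min\{Q,\hat Q\}}\le\frac{|W|}Q\Big(1+\frac{|W|}\eps\Big).
\]
By the Gaussian moments and \eqref{eq:facts}, at each point of $\T^d$,
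\[
\E\log^2\frac{\hat Q}Q\le\frac{8\eps^2}{Q^2}\le\frac{200\,\eps^2}{\lambda^2}\nu^2,\qquad
\E\Big(\sqrt{\hat Q}-\sqrt Q\Big)^2\le\frac{\eps^2}Q\le\frac{5\eps^2}{\lambda^2}.
\]
Lemma~\ref{lem:weighted} and $\int\nu\,d\mu\le1$ give $\E\|\hat Q^+-Q^+\|_2^2\le C\eps^2/\lambda^2$. Adding the bias from Lemma~\ref{lem:bias}, and using $\eps\le t^2$ and Bessel's inequality, we obtain a root mean square error of at most $Ct^2/\lambda$. For $\rho\ge1$, $t^2/\lambda=\rho-1+\sqrt\eps$. For $\rho<1$, $t^2/\lambda\le2\eps/(1-\rho+\sqrt\eps)$.
\end{proof}

The same lemma applies to the estimator of \cite{HES} when $d=1$ and $\gamma=1-\rho>0$. On the event $\|W\|_\infty\le\gamma^2/2$ we have $B\ge R/2$, so that estimator returns $B^+$. Lemma~\ref{lem:weighted} with $Z=X$ bounds its squared error on this event by $C\gamma^{-2}\int W^2\nu\,d\mu$. The mean of this bound is at most $C\eps^2/\gamma^2$.

\subsection{Photon counting}

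Suppose instead that an ideal detector records the position of every photon. The data are a Poisson process on $\T^d$ with intensity $\Lambda|X|^2d\mu$, where $\Lambda$ is the known mean photon count of the impulse alone. Put $\beta=(2n+1)^d/\Lambda$.

\begin{theorem}\label{thm:poisson}
In this model, for all $n\ge2$, $d\ge1$ and $\Lambda,\rho>0$,
\[
c_d\,\Psi'\le\mathcal E(\rho)\le C\,\Psi',\qquad
\Psi'=\min\bigg\{\rho,\ (\rho-1)_++\sqrt{\frac{\beta}{(1-\rho)_++\beta^{1/3}}}\bigg\}.
\]
\end{theorem}

In a fixed dimension, a small error $\eta$ therefore costs on the order of $\eta^{-3}$ photons per unknown at $\rho=1$, and $\eta^{-2}$ at $\rho=1/2$.

\begin{proof}[Proof of the upper bound]
Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. We use the following result of Birg\'e \cite{Bir}. Suppose that, for every $\eta>0$, a set of intensities has an $\eta$-net in the metric $H$ with at most $e^{Dv^2}$ points in any ball of radius $v\eta$, for all $v\ge2$, where $D\ge1/2$. Then some estimator satisfies $\E H(\hat f,f)^2\le CD$ for every intensity $f$ in the set.

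Apply this to the cone of nonnegative trigonometric polynomials of degree at most $n$ in each variable, which has dimension $D_0=(2n+1)^d$. Take a maximal $\eta$-separated subset as the net. Since $H^2$ is convex, a ball of radius $v\eta$ meets the cone in a bounded convex set $\mathcal K$ of diameter at most $2v\eta$. Let $\tau=1/(25v^2)$. For a net point $g\in\mathcal K$, the set $(1-\tau)g+\tau\mathcal K$ lies in $\mathcal K$, and by convexity it lies within distance $2v\eta\sqrt\tau<\eta/2$ of $g$. These sets are disjoint. Comparing volumes in the affine hull of $\mathcal K$ bounds their number by $(25v^2)^{D_0}\le e^{2D_0v^2}$.

Hence some estimator $\tilde R$ has $\E H(\tilde R,R)^2\le C\beta$. Choose $\hat\s\in\cS_\rho$ to minimize $H(|1+\hat S|^2,\tilde R)$, so that $H(|1+\hat S|^2,R)\le2H(\tilde R,R)$. Put $t=\beta^{1/3}+(\rho-1)_+$. If $t>1$ or $\Psi'=\rho$, then $\Psi'\ge c\rho$ and the zero estimator suffices. Otherwise Lemma~\ref{lem:master} bounds the error by $C(t^2/\lambda+\sqrt{\beta/\lambda})$. This is at most $Ct$ for $\rho\ge1$, and at most $C\sqrt{\beta/\lambda}$ for $\rho<1$, as required.
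\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, up to constants, the accuracy with which minimum phase retrieval can be carried out.
\begin{itemize}
\item \emph{Instability.} Over all 1D minimum phase signals in the unit ball, the error is of order $\Omega_n(\eps)$, and least squares attains it.
\item \emph{Stabilization.} A known impulse at least as large as the peak of the transform gives H\"older stability with sharp exponents, independently of length and dimension.
\item \emph{Minimax rates.} Over signals with a given peak bound, the Gaussian and photon-counting rates are known on both sides of the critical impulse size.
\end{itemize}

Several questions remain. We do not know whether unregularized least squares attains the rate of Theorem~\ref{thm:gauss} at $\rho=1$. The upper bounds of Section~\ref{sec:minimax} apply to the smaller class $\|\s\|_1\le\rho$, but we do not claim that they are sharp there. We have not analyzed the cost of evaluating \eqref{eq:plus} on a finite grid, and the estimator of Theorem~\ref{thm:poisson} is not claimed to be computationally efficient.

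\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Multiplying $X$ by a constant greater than one leaves the integral unchanged and preserves $|X|\ge h^n$. We may thus assume $\|X\|_2=2$. Write $X=x_0\prod_{i=1}^n(1-\bar\xi_iz)$ with $|\xi_i|<1$, allowing $\xi_i=0$. On $\T$,
\begin{equation}\label{eq:factor}
|X(z)|=|x_0|\prod_{i=1}^n|z-\xi_i|,\qquad 2^{-n}\le|x_0|\le2 .
\end{equation}
The expansion $(\zeta+z)/(\zeta-z)=1+2\sum_{l\ge1}(\bar\zeta z)^l$ gives
\begin{equation}\label{eq:trivial}
\|K_\zeta X\|_2\le2(2n+1).
\end{equation}
Put $\tau=n^{-1/2}$. Near a large cluster of zeros, \eqref{eq:trivial} can be improved substantially.

\begin{lemma}\label{lem:cluster}
There is an absolute constant $n_0\ge20$ with the following property. If $n\ge n_0$ and $k=n-m\ge n/10$ of the $\xi_i$ lie within $3\tau$ of $\zeta\in\T$, then $\|K_\zeta X\|_2\le C\sqrt{(m+1)/n}$.
\end{lemma}

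\begin{proof}
Rotate so that $\zeta=1$, and put $a=\sqrt{(m+1)/n}\in[\tau,1]$. The Taylor coefficients of $X(z)(1+z)/(1-z)$ beyond degree $n$ all equal $2X(1)$. Hence
\begin{equation}\label{eq:K}
K_1X(z)=\frac{(1+z)X(z)-2X(1)z^{n+1}}{1-z}.
\end{equation}
Let $c_1=\frac12(2e)^{-10}$, and choose $n_0$ so that $3\tau\le c_1$.

On the arc $|z-1|\le c_1$, \eqref{eq:factor} gives $|X|\le2\cdot2^n(2c_1)^{n/10}=2e^{-n}$. There $|K_1X|\le8e^{-n}/|1-z|$, and also $|K_1X|\le Cn^{3/2}$ by \eqref{eq:trivial}. The arc therefore contributes at most $Cn^{3/2}e^{-n}\le Ca^2$ to $\|K_1X\|_2^2$.

Off the arc, the variable \eqref{eq:u} satisfies $|u|\le U:=2/c_1$, and \eqref{eq:K} gives $|K_1X|\le|u||X|+Ce^{-n}$. It remains to prove
\begin{equation}\label{eq:moment}
\int_{|u|\le U}u^2|X|^2d\mu\le Ca^2 .
\end{equation}
Since $|z-\xi|=|(1+\xi)-ju(1-\xi)|/\sqrt{1+u^2}$, we can write
\[
|X|^2d\mu=|q(u)|^2G(u)\,du,\qquad G(u)=(1+u^2)^{-n-1}\prod_{i=1}^k|1-\eta_iu|^2 .
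\]
Here $q$ is a polynomial of degree at most $m$, the product runs over the cluster, and $\eta_i=j(1-\xi_i)/(1+\xi_i)$ satisfies $|\eta_i|\le3\tau$.

For $|u|\le a$ we have $|\eta_iu|\le\min\{1/2,3a^2\}$. Since $na^2=m+1$, it follows that $G(u)\ge e^{-14(m+1)}$ there. Thus $\int_{-a}^a|q|^2du\le4e^{14(m+1)}$. Expand $q(av)$ in the Legendre polynomials $L_l(v)$, which satisfy $|L_l(v)|\le(2|v|)^l$ for $|v|\ge1$. The Cauchy--Schwarz inequality gives
\[
|q(av)|^2\le\frac{(m+1)^2}{2a}(2|v|)^{2m}\int_{-a}^a|q|^2du\le a^{-1}(Cv^2)^{m+1}\qquad(|v|\ge1).
\]
For $|av|\le U$ we also have $G(av)\le\exp\big((m+1)(6|v|-c_2v^2)\big)$, where $c_2=\log(1+U^2)/U^2$. Therefore
\[
|q(av)|^2G(av)\le a^{-1}\big(Cv^2e^{6|v|-c_2v^2}\big)^{m+1}\le a^{-1}e^{-|v|}
\]
whenever $v_0\le|v|\le U/a$, for an absolute constant $v_0\ge1$. The integral in \eqref{eq:moment} is at most $4v_0^2a^2+a^2\int v^2e^{-|v|}dv$, which proves the lemma.
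\end{proof}

We now prove Lemma~\ref{lem:key}. Cartan's lemma \cite[Lecture~11]{Lev} states that the set where a monic polynomial of degree $k$ has modulus at most $r^k$ is covered by disks whose radii sum to at most $2er$. Its intersection with $\T$ thus has measure at most $Cr$. We combine this with the identity
\begin{equation}\label{eq:cake}
\int_J\frac{h^n}{|X|}\,d\mu=\int_0^1\mu\{\zeta\in J:|X(\zeta)|<h^n/v\}\,dv .
\end{equation}
For $J=\T$, \eqref{eq:factor} bounds the integrand on the right by $Chv^{-1/n}$. Since $n\ge2$, the integral is at most $Ch$. Together with \eqref{eq:trivial}, this settles $n<n_0$.

For $n\ge n_0$, divide $\T$ into equal arcs $J$ of length between $\tau/2$ and $\tau$. Let $I_J$ index the $\xi_i$ within $2\tau$ of the midpoint of $J$, and let $k_J=|I_J|$. Then $\sum_Jk_J\le Cn$. For $\zeta\in J$, the $\xi_i$ with $i\in I_J$ are within $3\tau$ of $\zeta$, and the others are at distance at least $\tau$. By \eqref{eq:factor}, the inequality $|X(\zeta)|<h^n/v$ implies
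\[
\prod_{i\in I_J}\frac{|\zeta-\xi_i|}\tau<y:=\frac{(2h/\tau)^n}v .
\]
For any real $k$ with $\max\{k_J,2\}\le k\le n$, the set of such $\zeta\in J$ has measure at most $C\tau y^{1/k}$. This is trivial for $y\ge1$. For $y<1$ the set is empty if $k_J=0$, and otherwise Cartan's lemma applies. The hypothesis on $h$ gives $2h/\tau\le h^{1/3}$, so \eqref{eq:cake} yields
\begin{equation}\label{eq:arc}
\int_J\frac{h^n}{|X|}\,d\mu\le C\tau(2h/\tau)^{n/k}\le Ch\cdot h^{(n-k)/(3k)} .
\end{equation}

For arcs with $k_J<n/10$, use \eqref{eq:arc} with $k=n/10$, together with \eqref{eq:trivial}. There are at most $C\sqrt n$ such arcs. Their total contribution to the integral in Lemma~\ref{lem:key} is at most $Cn^{3/2}h^4\le Chn^{-3/4}$.

At most $C$ arcs have $k_J\ge n/10$. For each of them use Lemma~\ref{lem:cluster} and \eqref{eq:arc} with $k=k_J=n-m$. The contribution is at most
\[
Ch\sqrt{\frac{m+1}n}\;h^{m/(3n)}\le Ch\Big(n^{-1/2}+\sup_{v\ge0}\sqrt v\,h^{v/3}\Big)\le Ch\,\Phi(h).
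\]
This completes the proof. \qed

\section{Lower bounds in Theorems~\ref{thm:gauss} and~\ref{thm:poisson}}\label{app:lower}

Let $k=\lfloor n/2\rfloor$, so that $2n+1\le7k$, and write $(z_1\cdots z_d)^k=e^{j\psi}$ on $\T^d$. Let $0\le r\le1$, and let $V$ be a real trigonometric polynomial of degree at most $k-1$ in each variable. Then
\[
S=re^{2j\psi}+je^{j\psi}V
\]
is a polynomial of degree at most $n$ in each variable, with $S(0)=0$ and $\|S\|_\infty\le r+\|V\|_\infty$. Its intensity is
\begin{equation}\label{eq:family}
R=|1+S|^2=(1+r)^2\cos^2\psi+\big(V-(1-r)\sin\psi\big)^2 .
\end{equation}
If $\rho>1$, take $r=1$ and $V=\pm(\rho-1)$. The two signals have the same intensity and are $2(\rho-1)$ apart. In both noise models, therefore,
\begin{equation}\label{eq:floor}
\mathcal E(\rho)\ge(\rho-1)_+ .
\end{equation}

Next consider the $k$ translates, by multiples of $2\pi/k$, of the Fej\'er kernel $k^{-1}\sum_{|l|<k}(1-|l|/k)e^{jl\theta}$. They are nonnegative and sum to one. Their Gram matrix is circulant, with eigenvalues
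\[
k^{-1}\big((1-l/k)^2+(l/k)^2\big)\in[1/(2k),1/k],\qquad 0\le l<k.
\]
Let $F_i$, $1\le i\le k^d$, be their tensor products. For a sign vector $\bm e$ and $0<a\le\min\{\rho,1\}$, put
\[
V_{\bm e}=a\sum_ie_iF_i,\qquad r=\min\{\rho,1\}-a,\qquad\gamma=(1-\rho)_+,\qquad \ell=a+1-r=2a+\gamma .
\]
The resulting signals lie in $\cS_\rho$. The squared distance between two of them is at least $4a^2(2k)^{-d}$ times their Hamming distance. Assouad's lemma \cite[Chapter~2]{Tsy} gives $\mathcal E(\rho)\ge c_da$, provided that changing one sign moves the law of the data by at most $1/2$ in total variation. Let $R,R'$ be two intensities whose sign vectors differ only at $i$.

\emph{Gaussian noise.} By \eqref{eq:family}, $|R-R'|\le4a\ell F_i$. The Kullback--Leibler divergence is
\[
\frac{M^d}{2\sigma^2}\|R-R'\|_2^2\le\frac{8\cdot7^d\,a^2\ell^2}{\eps^2}.
\]
Choose $a=c_d\min\{\rho,1,\eps/(\gamma+\sqrt\eps)\}$ with $c_d\le1$. Then $\ell\le2(\gamma+\sqrt\eps)$ and $a\ell\le2c_d\eps$. For small $c_d$, Pinsker's inequality gives the required condition.

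\emph{Photon counting.} By \eqref{eq:family}, $|\sqrt R-\sqrt{R'}|\le2aF_i\min\{1,\ell/|\cos\psi|\}$. The translations that permute the $F_i$ leave $\cos\psi$ unchanged, and $\sum_iF_i^2\le1$. Hence
\[
H(R,R')^2\le4a^2k^{-d}\int\min\{1,\ell^2/\cos^2\psi\}\,d\mu\le Ca^2\ell\,k^{-d}.
\]
The two Poisson laws have Hellinger affinity $\exp(-\Lambda H(R,R')^2/2)$. Their squared total variation distance is therefore at most $\Lambda H(R,R')^2\le C7^da^2\ell/\beta$. Choose $a=c_d\min\{\rho,1,\sqrt{\beta/(\gamma+\beta^{1/3})}\}$. Then $\ell\le2(\gamma+\beta^{1/3})$ and $a^2\ell\le2c_d^2\beta$, so the condition again holds for small $c_d$.

In each model, combining $\mathcal E(\rho)\ge c_da$ with \eqref{eq:floor} gives the stated lower bound. \qed

\end{document}
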